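\documentclass{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}

\newcommand{\N}{\mathcal{N}}
\newcommand{\prof}[1]{{\boldsymbol{#1}}}
\newcommand{\Edges}{V\!\times\! V}
\newcommand{\CONFIG}{P[S^+\!,S^-]}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\begin{document}

\title{Graph Aggregation without Ultrafilters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A graph aggregation rule merges the graphs submitted by finitely many agents into one. The Dictatorship Theorem of Endriss and Grandi says that, on three or more vertices, a unanimous, grounded, and independent rule that preserves a contagious, implicative, and disjunctive graph property is dictatorial on nonreflexive edges. Their Oligarchy Theorem drops disjunctiveness and yields an oligarchy. We give a short, self-contained proof of both results, in which one profile built around a pivotal agent replaces the whole analysis of filters and ultrafilters. We prove the theorems under two provisos on which the original proof tacitly relies: the edges witnessing implicativeness and disjunctiveness are not loops, and, if there are exactly three vertices, contagion leads from each edge to its reverse. We show by example that both theorems are false if either proviso is omitted.
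\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Imagine several agents who disagree about a directed graph and who decide to settle the matter by voting on each edge separately. The graph might be a ranking of candidates, a clustering of data, or an attack relation between arguments. In each case only certain graphs make sense, and the agents would like the outcome to be one of them. \citet{EG} showed that this wish often forces the group to hand all power to one agent. Their main result, the \emph{Dictatorship Theorem}, carries the impossibility of \citet{Arrow} over from preference orders to graph properties that are \emph{contagious}, \emph{implicative}, and \emph{disjunctive}. Its companion, the \emph{Oligarchy Theorem}, assumes only the first two of these meta-properties.

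The original proof begins by showing that all nonreflexive edges have the same winning coalitions. It then shows that the family of winning coalitions is closed under intersection, closed under supersets, and (for disjunctive properties) maximal. Two further lemmas turn the resulting filter into an oligarchy and the resulting ultrafilter into a dictator.

In this paper, we find the oligarchs and the dictator directly. Call an agent \emph{pivotal} if she can turn some losing coalition into a winning one by joining it. A single profile shows that a pivotal agent has a veto. Hence the winning coalitions are those that contain all pivotal agents, which is the Oligarchy Theorem. For a disjunctive property, an agent who can veto one edge can thereby enforce another, which is the Dictatorship Theorem. Each meta-property is used in just one profile construction, and no closure property has to be established along the way.

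Read literally, both theorems fail in two boundary cases, one involving loops and the other involving exactly three vertices. We exclude these cases by two provisos, stated in Section~\ref{sec:meta}. The original proof uses both, so we cover every case that it covers.

The closest earlier proof is that of \citet{EG}. It follows the ultrafilter method \citep{KS}, as does the extension to relations of higher arity by \citet{BK}. We keep its treatment of side conditions, its Neutrality Lemma (with a shorter proof), and its profile for disjunctive properties. Pivotal voters are due to \citet{Barbera} and underlie several short proofs of Arrow's Theorem \citep{Geanakoplos,Mossel,Yu}. The third proof of \citeauthor{Geanakoplos} also derives neutrality first and then looks for a pivot. These proofs, like the recent one of \citet{Bonifacio}, rely on the structure of rankings. Our key profile adapts that of \citeauthor{Barbera}, in the form given by \citet[Theorem~2.4]{Mossel}, which draws on all six rankings of three alternatives and on both forbidden cycles. Our observation is that, given neutrality, the five permitted patterns and the one forbidden pattern of an implicative property suffice. In judgment aggregation, \citet{NP} obtain vetoes by a related argument for monotonic rules, and \citet{DH} and \citet{DL07,DL08} prove dictatorship and oligarchy theorems under other structural hypotheses. Our proof invokes none of these results.

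Section~\ref{sec:model} recalls the framework and Section~\ref{sec:results} contains the entire proof. Section~\ref{sec:scope} discusses variants and the two provisos, and Section~\ref{sec:conclusion} concludes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Graph Aggregation}\label{sec:model}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We first fix our notation and then recall the three meta-properties. All definitions are equivalent to those of \citet{EG}.\footnote{Our comments on that paper refer to its arXiv version of September 2016.}

\subsection{Notation, Axioms, and Collective Rationality}

Let $V$ be a set of \emph{vertices}. A \emph{graph} is a set $E\subseteq\Edges$ of \emph{edges}. We write $xy$ for the edge $(x,y)$, which is a \emph{loop} if $x=y$ and \emph{nonreflexive} otherwise. A \emph{graph property} is a set $P$ of graphs. Given disjoint sets of edges $S^+$ and $S^-$, we call
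\[ \CONFIG \;=\; \{E\in P \mid S^+\subseteq E \text{ and } S^-\cap E=\emptyset\} \]
a \emph{slice} of $P$.

Let $\N=\{1,\ldots,n\}$, with $n\geq 2$, be the set of \emph{agents}. Its subsets are \emph{coalitions}. An \emph{aggregation rule} $F$ assigns a graph $F(\prof{E})$, the \emph{outcome}, to each \emph{profile} of graphs $\prof{E}=(E_1,\ldots,E_n)$. The \emph{supporters} of an edge $e$ are the agents $i$ with $e\in E_i$, and $e$ is \emph{accepted} if $e\in F(\prof{E})$.

\begin{definition}
A rule is \textbf{Arrovian} if it accepts every edge supported by all agents (unanimity), accepts no edge supported by none (groundedness), and makes the acceptance of each edge depend only on the set of supporters of that edge (independence of irrelevant edges).
\end{definition}

\begin{definition}
A rule $F$ is \textbf{collectively rational} with respect to $P$, or \textbf{preserves} $P$, if $E_1,\ldots,E_n\in P$ implies $F(\prof{E})\in P$.
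\end{definition}

\noindent
A rule is \emph{oligarchic on nonreflexive edges} if there is a nonempty coalition $C^\star$ such that, in every profile, a nonreflexive edge is accepted exactly when all members of $C^\star$ support it. It is \emph{dictatorial on nonreflexive edges} if this holds for a singleton $C^\star$.

\subsection{Contagious, Implicative, and Disjunctive Graph Properties}\label{sec:meta}

The \emph{pattern} of a graph on a tuple of edges is the string of bits recording which of these edges it contains. A slice \emph{permits} a pattern if one of its graphs has that pattern, and \emph{forbids} it otherwise.

Given $P$, we write $e\to e'$ if some slice of $P$ forbids $10$ and permits both $00$ and $11$ on $(e,e')$. In the terminology of \citeauthor{EG}, $xy\to zw$ says that $P$ is $xy/zw$-contagious.

\begin{definition}\label{def:contagious}
A graph property is \textbf{contagious} if at least one of the following holds:
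\begin{enumerate}
\item[$(i)$] $xy\to yz$ for all distinct $x,y,z\in V$;
\item[$(ii)$] $xy\to zx$ for all distinct $x,y,z\in V$;
\item[$(iii)$] $xy\to xz$ and $xy\to zy$ for all distinct $x,y,z\in V$.
\end{enumerate}
\end{definition}

\begin{definition}\label{def:implicative}
A graph property is \textbf{implicative} if, on some triple of edges $(e_1,e_2,e_3)$, one of its slices forbids $110$ and permits $000$, $100$, $010$, $101$, and $111$.
\end{definition}

\begin{definition}\label{def:disjunctive}
A graph property is \textbf{disjunctive} if, on some pair of edges $(d_1,d_2)$, one of its slices forbids $00$ and permits $10$ and $01$.
\end{definition}

\noindent
For instance, transitivity is implicative, because $xy$ and $yz$ together force $xz$. Completeness is disjunctive, because one of $xy$ and $yx$ must be present. We can now state the two provisos.
\begin{enumerate}
\item[(A)] Whenever $P$ is assumed to be implicative or disjunctive, the edges in Definition~\ref{def:implicative} or~\ref{def:disjunctive}, respectively, can be chosen nonreflexive.
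\item[(B)] If $|V|=3$ and condition $(iii)$ fails, then there is a chain $xy\to\cdots\to yx$ for all $x\neq y$.
\end{enumerate}
The original proof uses (A) when it applies the winning coalitions for nonreflexive edges to the edges of these definitions. It uses a stronger form of (B) when it treats $xy\to yx$ as an instance of $(i)$ or $(ii)$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Impossibility Results}\label{sec:results}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We use the three meta-properties in turn. Each time, all agents submit graphs from one slice and we appeal to the following observation.

\begin{fact}\label{fact:slice}
An Arrovian rule that preserves $P$ preserves every slice $\CONFIG$.
\end{fact}

\begin{proof}
If all agents submit graphs from the slice, then the outcome lies in $P$, contains $S^+$ by unanimity, and avoids $S^-$ by groundedness.
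\end{proof}

\subsection{Winning Coalitions and Contagious Graph Properties}

Under an Arrovian rule, say that a coalition $C$ \emph{carries} an edge if that edge is accepted when its set of supporters is exactly $C$. By independence, the rest of the profile does not matter. Call $C$ \emph{winning} if it carries all nonreflexive edges and \emph{losing} if it carries none. Thus $\N$ is winning and $\emptyset$ is losing. The rule is \emph{NR-neutral} if every coalition is winning or losing.

\begin{lemma}[Neutrality Lemma]\label{lem:neutral}
Let $|V|\geq 3$ and let $P$ be contagious, subject to proviso~(B). Then every Arrovian rule that preserves $P$ is NR-neutral.
\end{lemma}

\begin{proof}
Let $G$ be the graph of all edges carried by a coalition $C$. If $e\in G$ and $e\to e'$, let the members of $C$ submit a graph from the relevant slice with pattern $11$, and the others one with pattern $00$. Then $e$ is accepted, and by Fact~\ref{fact:slice} so is $e'$. Hence $G$ is closed under $\to$.

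Now ignore loops, suppose $xy\in G$, and call a vertex \emph{full} if $G$ has edges from it to all other vertices. We must show that every vertex is full.

Under $(iii)$, a vertex with an outgoing edge is full. Each $u\neq y$ has the edge $uy$. In particular $xz\in G$ for a third vertex $z$, and this gives $y$ the edge $yz$.

Suppose $(iii)$ fails. Under $(i)$, $G$ is symmetric: use (B) if $|V|=3$, and otherwise the chain $ab\to bc\to cd\to db\to ba$ on four distinct vertices. By $(i)$ and symmetry, a vertex with an incoming edge is full. So $y$ is full, and then every vertex has an incoming edge. Under $(ii)$, the same argument applies to $G$ with all edges reversed.
\end{proof}

\subsection{Pivotal Agents and Implicative Graph Properties}

The next lemma takes the place of filters and ultrafilters.

\begin{definition}
An agent $i$ is \textbf{pivotal} if there is a losing coalition $L$ such that $L\cup\{i\}$ is winning.
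\end{definition}

\begin{lemma}[Pivot Lemma]\label{lem:pivot}
Let $P$ be implicative, subject to proviso~(A). Under an NR-neutral Arrovian rule that preserves $P$, a coalition is winning if and only if it contains every pivotal agent.
\end{lemma}

\begin{proof}
If $C$ is losing, add the other agents to it one at a time. As $\N$ is winning, one of them turns a losing coalition into a winning one. So $C$ omits a pivotal agent.

Conversely, suppose a winning coalition $C$ omits a pivotal agent $i$, with $L$ losing and $L\cup\{i\}$ winning. Let the agents submit graphs from the slice of Definition~\ref{def:implicative} with the following patterns:
\begin{center}
\begin{tabular}{lccc}\toprule
 & $e_1$ & $e_2$ & $e_3$ \\ \midrule
agent $i$ & 1 & 0 & 0 \\
agents in $L\cap C$ & 1 & 1 & 1 \\
agents in $L\setminus C$ & 1 & 0 & 1 \\
agents in $C\setminus L$ & 0 & 1 & 0 \\
all other agents & 0 & 0 & 0 \\ \midrule
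supporters & $L\cup\{i\}$ & $C$ & $L$ \\ \bottomrule
\end{tabular}
\end{center}
The three edges are nonreflexive, so the outcome has the forbidden pattern $110$. This contradicts Fact~\ref{fact:slice}.
\end{proof}

\noindent
For transitivity, the profile says that $L\cup\{i\}$ secures $xy$ and $C$ secures $yz$, while $L$ is too weak to secure $xz$. Only $i$ supports $xy$ without supporting $xz$, and she may do so because she is not in $C$.

\subsection{The Oligarchy Theorem and the Dictatorship Theorem}

Both theorems now follow in a few lines.

\begin{theorem}[Oligarchy Theorem]\label{thm:oligarchy}
Let $|V|\geq 3$ and let $P$ be contagious and implicative, subject to provisos (A) and~(B). Then every Arrovian rule that preserves $P$ is oligarchic on nonreflexive edges.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:neutral} and~\ref{lem:pivot}, a nonreflexive edge is accepted exactly when all pivotal agents support it. There is at least one such agent, as $\emptyset$ is losing.
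\end{proof}

\begin{theorem}[Dictatorship Theorem]\label{thm:dictator}
Let $|V|\geq 3$ and let $P$ be contagious, implicative, and disjunctive, subject to provisos (A) and~(B). Then every Arrovian rule that preserves $P$ is dictatorial on nonreflexive edges.
\end{theorem}

\begin{proof}
As above, there is a pivotal agent $i$, and every coalition without $i$ is losing. Take any coalition $C$ with $i\in C$. From the slice of Definition~\ref{def:disjunctive}, let the members of $C$ submit a graph with pattern $10$, and the others one with pattern $01$. As $i$ does not support $d_2$, that edge is rejected. By Fact~\ref{fact:slice}, $d_1$ is accepted, so $C$ is winning. Thus $i$ is the dictator.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Variants and Counterexamples}\label{sec:scope}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

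The proof is complete. In this section we check that it also delivers the variants noted by \citet{EG}, and that neither proviso can be omitted.

\subsection{Variants of the Two Theorems}

Contagiousness and (B) enter only through Lemma~\ref{lem:neutral}, so we may instead assume that the rule is NR-neutral. If the rule is fully neutral, meaning that each coalition carries all edges or none, then loops need no special treatment. In that case (A) is unnecessary too, and the conclusions hold on all edges. If the graphs in $P$ are all reflexive or all irreflexive, then unanimity or groundedness extends the conclusions to loops for profiles of such graphs. Nothing in the proof requires $V$ to be finite.

\citeauthor{EG} remark that their Dictatorship Theorem does not need the pattern $101$. This also holds here, since the proof of Theorem~\ref{thm:dictator} only needs one agent who belongs to every winning coalition. In the proof of Lemma~\ref{lem:pivot}, choose $i$ and $L\not\ni i$ so that $L\cup\{i\}$ is a minimal winning coalition, and replace $101$ by $100$ in the table (which turns it into their profile for intersections). The supporters of $e_3$ now form the coalition $L\cap C$, which is losing by minimality, and we reach the same contradiction.

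\subsection{The Need for the Two Provisos}

Let $Q$ be the set of all three-bit patterns other than $110$ and $001$. Suppose the graphs in $P$ exhibit exactly the patterns in $Q$ on $(e_1,e_2,e_3)$. Then $P$ is implicative. It is also disjunctive, as witnessed by $(e_1,e_2)$ and the slice $P[\{e_3\},\emptyset]$. Each of the following examples uses this to meet all hypotheses of Theorem~\ref{thm:dictator} except one proviso, with a rule that is not even oligarchic on nonreflexive edges.

\begin{example}[Omitting proviso (A)]
Fix distinct vertices $x,y,z$. Let $P$ consist of the graphs that contain all or none of the nonreflexive edges and whose pattern on $(xx,yy,zz)$ is in $Q$. This property is implicative and disjunctive, and it satisfies all three conditions of Definition~\ref{def:contagious}. Let $F$ copy the loops of agent~1 and accept each nonreflexive edge that has at least one supporter. Then $F$ is Arrovian and preserves $P$. But $\{1\}$ and $\{2\}$ are both winning, which is impossible in an oligarchy.
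\end{example}

\begin{example}[Omitting proviso (B)]
Let $V=\{x,y,z\}$, $T=(xy,yz,zx)$, and $T'=(yx,xz,zy)$. Let $P$ consist of the graphs that meet two requirements. First, the pattern on $T'$ is $000$ or $111$. Second, the pattern on $T$ is in $Q$, and it is $000$ or $111$ if $xx$ is present. The edges of $T$ make $P$ implicative and disjunctive, in line with~(A). Condition $(i)$ only links edges within $T$ or within $T'$, so the slice $P[\{xx\},\emptyset]$ shows that $P$ is contagious. Let $F$ follow agent~2 on $T'$ and agent~1 on all other edges. Then $F$ is Arrovian and preserves $P$. But $\{1\}$ carries $xy$ and not $yx$, which is impossible in an oligarchy.
\end{example}

\noindent
The provisos exclude none of the common graph properties classified by \citet{EG}. Those that are implicative or disjunctive are so by virtue of nonreflexive edges. Among the contagious ones, transitivity and negative transitivity satisfy $(iii)$. For the right and left Euclidean properties, we get $xy\to yx$ from $P[\{xx\},\emptyset]$ and $P[\{yy\},\emptyset]$, respectively. For connectedness, $P[\{xz\},\{yz\}]$ gives $xy\to zy$, and $zy\to yx$ is an instance of $(i)$.

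%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:conclusion}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We have proved the Oligarchy Theorem and the Dictatorship Theorem for graph aggregation, with their two tacit provisos made explicit, using one profile construction for each meta-property. Contagiousness makes all nonreflexive edges alike, implicativeness gives every pivotal agent a veto, and disjunctiveness turns a veto into a dictatorship. Only the first step refers to vertices. The other two apply unchanged to any collection of binary issues on which a rule is neutral, and it would be interesting to see which other filter arguments in judgment aggregation they can replace.

\begin{thebibliography}{99}

\bibitem[Arrow(1963)]{Arrow}
K.~J. Arrow.
\newblock \emph{Social Choice and Individual Values}.
\newblock Wiley, 2nd edition, 1963.

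\bibitem[Barber\`a(1980)]{Barbera}
S.~Barber\`a.
\newblock Pivotal voters: A new proof of Arrow's theorem.
\newblock \emph{Economics Letters}, 6:13--16, 1980.

\bibitem[Bisht and Kuber(2019)]{BK}
H.~Bisht and A.~Kuber.
\newblock Aggregating relational structures.
\newblock arXiv:1904.12482, 2019.

\bibitem[Bonifacio(2026)]{Bonifacio}
A.~G. Bonifacio.
\newblock Dictatorial profiles: A proof of Arrow's theorem.
\newblock arXiv:2610.11851, 2026.

\bibitem[Dietrich and List(2007)]{DL07}
F.~Dietrich and C.~List.
\newblock Arrow's theorem in judgment aggregation.
\newblock \emph{Social Choice and Welfare}, 29:19--33, 2007.

\bibitem[Dietrich and List(2008)]{DL08}
F.~Dietrich and C.~List.
\newblock Judgment aggregation without full rationality.
\newblock \emph{Social Choice and Welfare}, 31:15--39, 2008.

\bibitem[Dokow and Holzman(2010)]{DH}
E.~Dokow and R.~Holzman.
\newblock Aggregation of binary evaluations.
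\newblock \emph{Journal of Economic Theory}, 145:495--511, 2010.

\bibitem[Endriss and Grandi(2017)]{EG}
U.~Endriss and U.~Grandi.
\newblock Graph aggregation.
\newblock \emph{Artificial Intelligence}, 245:86--114, 2017.
\newblock Preprint arXiv:1609.03765, September 2016.

\bibitem[Geanakoplos(2005)]{Geanakoplos}
J.~Geanakoplos.
\newblock Three brief proofs of Arrow's impossibility theorem.
\newblock \emph{Economic Theory}, 26:211--215, 2005.

\bibitem[Kirman and Sondermann(1972)]{KS}
A.~P. Kirman and D.~Sondermann.
\newblock Arrow's theorem, many agents, and invisible dictators.
\newblock \emph{Journal of Economic Theory}, 5:267--277, 1972.

\bibitem[Mossel(2009)]{Mossel}
E.~Mossel.
\newblock Arrow's impossibility theorem without unanimity.
\newblock arXiv:0901.4727, 2009.

\bibitem[Nehring and Puppe(2010)]{NP}
K.~Nehring and C.~Puppe.
\newblock Abstract Arrowian aggregation.
\newblock \emph{Journal of Economic Theory}, 145:467--494, 2010.

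\bibitem[Yu(2012)]{Yu}
N.~N. Yu.
\newblock A one-shot proof of Arrow's impossibility theorem.
\newblock \emph{Economic Theory}, 50:523--525, 2012.

\end{thebibliography}

\end{document}
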